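# Minimax Rates for Risk-averse Pareto Front Identification under Input Uncertainty: The Number of Objectives Enters the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we determine how many noisy simulator evaluations are needed to identify the Pareto front (PF) of $M$ risk measures under input uncertainty (IU). We treat all concave Lipschitz risk measures, including worst-case risk, conditional value-at-risk and distributionally robust risks. Consider a Matérn-$\nu$ kernel with $d$ design variables and $d_w$ environmental variables, where $\nu\ge1$ or $M\le d+1$. We prove that the minimax cost of accuracy $\epsilon$ is $\epsilon^{-2-\alpha}$ up to logarithmic factors, where
$$
\alpha=\min\left\{\frac{d+d_w}{\nu},\ \max\left\{\frac{d}{\min\{\nu,2\}},\ \frac{2(d+d_w)}{2\nu+d},\ \frac{d_w}{\nu}+M-1\right\}\right\}.
$$
Without IU, the minimax exponent does not depend on $M$. Under IU, an additional objective can multiply the cost by $1/\epsilon$, until the cost of learning the entire functions is reached. The upper bound comes from a new method for arbitrary kernels. It successfully verifies only about as many designs as are needed to represent the PF, and it discards the others using supergradients of the risk measures.

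## 1. Introduction

In this study, we investigate the evaluation cost of Pareto optimization under input uncertainty (IU). Each of $M$ expensive functions $f^{(m)}(x,w)$ depends on a design variable $x\in\mathcal X\subset\mathbb R^d$ and an environmental variable $w\in\Omega\subset\mathbb R^{d_w}$. A risk measure summarizes the dependence on $w$ as $F^{(m)}(x)=\rho^{(m)}(f^{(m)}(x,\cdot))$. The goal is to find the Pareto front (PF) of $F=(F^{(1)},\dots,F^{(M)})$. An example is the screening of chemical compounds whose isomers are uncertain.

Inatsu et al. (2024) gave a bounding box-based Bayesian optimization (BO) method for general risk measures and proved that it stops with an $\epsilon$-accurate PF. They did not determine how many evaluations are necessary. For a Matérn-$\nu$ kernel, put $D=d+d_w$. Combined with the information gain bound of Vakili et al. (2021b), their guarantee is at best $\tilde O(\epsilon^{-2-4D/(2\nu-D)})$, and it is void when $2\nu\le D$. A better general bound, $\tilde O(\epsilon^{-2-D/\nu})$, follows by estimating every $f^{(m)}$ uniformly (Vakili et al., 2021a). Without IU, uniform estimation is minimax optimal (Scarlett et al., 2017), so a whole PF has the same cost exponent as a single maximum.

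We show that both conclusions fail under IU, and we find the optimal rate. The basic idea is an asymmetry of concave risk measures. One linear functional of $f^{(m)}(x,\cdot)$ is enough to show that $x$ is bad. Showing that $x$ is good can require searching all of $\Omega$. An optimal method should therefore complete this search only for the designs that it may report, and the number of such designs grows with $M$. Table 1 gives an example. Our contributions are as follows:

- We propose a method for arbitrary kernels and concave risk measures whose cost adapts to the size of the smallest approximate Pareto set.
- For Matérn kernels, we prove matching upper and lower bounds as functions of both $\epsilon$ and the size of the PF.
- We deduce the minimax exponent and its dependence on $M$. For $1\le\nu\le2$, it is attained already by the worst-case risk. For $\nu\ge2$, it is attained already on the cube $\mathcal X=[0,1]^d$.

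**Table 1.** Exponent of $1/\epsilon$ for the worst-case risk, with $d=d_w=6$ and $\nu=3/2$.

| | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M\ge5$ |
|---|---|---|---|---|---|
| Bounding box guarantee | void | void | void | void | void |
| Uniform estimation | 10 | 10 | 10 | 10 | 10 |
| This study (upper and lower bounds) | 6 | 7 | 8 | 9 | 10 |

**Related Work.** BO methods with guarantees exist for worst-case risk (Bogunovic et al., 2018), distributional robustness (Kirschner et al., 2020), conditional value-at-risk (Nguyen et al., 2021), mean and variance (Iwazaki et al., 2021), and general measures (Inatsu, 2025). Their bounds use the information gain of the entire input space. So do PF guarantees without IU (Zuluaga et al., 2016; Nguyen et al., 2026). Cai and Scarlett (2021) prove lower bounds for a single objective whose reported point is perturbed. Hu and Simchi-Levi (2026) obtain rates below the full-domain benchmark in reinforcement learning. Like them, we exploit the fact that a shared Sobolev norm limits the number of local perturbations. To our knowledge, none of these works yields a minimax exponent that depends on the number of objectives.

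Several of our ingredients are adapted from elsewhere. The asymmetry between refuting and verifying is familiar from game trees (Saks and Wigderson, 1986; Garivier et al., 2016). Our probes use uncertainty sampling and the variance decomposition of Vakili et al. (2021a), with a projection argument as in Vakili et al. (2021b). The minimum-norm update follows maximum-margin online learning (Li and Long, 2002), and the decreasing quotas follow thresholded greedy methods (Badanidiyuru and Vondrák, 2014). We count supergradients by the argument of Dudley (1974), in the parametrization of Minty (1962). The lower bounds use the bump technique of Scarlett et al. (2017), and one of them adapts the example of Whitney (1935).

## 2. Preliminary

**Problem Setup.** Let $\mathcal X$ and $\Omega$ be nonempty compact sets. We work in the simulator setting. One evaluation selects $(x,w)$ and returns every $f^{(m)}(x,w)$, $m\in[M]$, with independent $\mathcal N(0,\varsigma^2)$ noise, where $\varsigma>0$ is known. All objectives are maximized.

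A functional $\rho:C(\Omega)\to\mathbb R$ is called *risk-averse* if it is concave, $\rho(0)=0$, and $|\rho(u)-\rho(u')|\le\|u-u'\|_\infty$. We assume that every $\rho^{(m)}$ is known and risk-averse. Examples are Bayes risk, worst-case risk $\min_wu(w)$, conditional value-at-risk, negative standard deviation and negative mean absolute deviation. The class is closed under convex combinations and infima. In particular, it contains the distributionally robust Bayes risk $\inf_{P\in\mathcal A}\int u\,dP$ for every nonempty family $\mathcal A$ of distributions.

**Regularity Assumption.** Let $k$ be a known continuous kernel on $\mathcal X\times\Omega$ with $k(z,z)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). We assume $\|f^{(m)}\|_{\mathcal H}\le1$, so that $|F^{(m)}|\le1$.

We use one fact about the Matérn-$\nu$ kernel. Its RKHS on $\mathbb R^D$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm. On a subset, the RKHS consists of the restrictions, normed by the minimum-norm extension (Wendland, 2004, Chapter 10).

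**Inference Discrepancy.** For compact $E\subset\mathcal X$, let $Z(E)$ be the boundary of $\{y: y\le F(x)\text{ for some }x\in E\}$. Inatsu et al. (2024) measure a nonempty output $\hat\Pi$, which we take to be finite, by $I=\max\{I^{(i)},I^{(ii)}\}$, where
$$
I^{(i)}=\sup_{y\in Z(\mathcal X)}\operatorname{dist}_\infty(y,Z(\hat\Pi)),\qquad
I^{(ii)}=\max_{\hat x\in\hat\Pi}\operatorname{dist}_\infty(F(\hat x),Z(\mathcal X)).
$$
For $r,y\in\mathbb R^M$, put $s_r(y)=\min_m(y_m-r_m)$ and $v(r)=\max_{x\in\mathcal X}s_r(F(x))$. The next lemma shows that $I$ is also the two-sided additive error of Nguyen et al. (2026).

**Lemma 2.1.** We have
$$
I^{(i)}=\max_{x\in\mathcal X}\min_{\hat x\in\hat\Pi}\max_m\{F^{(m)}(x)-F^{(m)}(\hat x)\},\qquad I^{(ii)}=\max_{\hat x\in\hat\Pi}v(F(\hat x)).
$$

**Size of the Front.** For $\xi\ge0$, let $K_\xi$ be the smallest size of a set $S\subset\mathcal X$ such that every $x\in\mathcal X$ has some $x'\in S$ with $F(x)\le F(x')+\xi\mathbf 1$. For $\xi>0$,
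$$
K_\xi\le\lceil2/\xi\rceil^{M-1}.\tag{2.1}
$$
Indeed, divide the range of the first $M-1$ objectives into closed cubes of side at most $\xi$, and maximize the last objective in each cube (Papadimitriou and Yannakakis, 2000).

## 3. Proposed Method

In this section, $\mathcal X$ and $\Omega$ are finite. Appendix A.5 reduces the Matérn problem to this case. Fix $\epsilon,\delta\in(0,1)$. Let $\mathcal R$ be an $\epsilon/8$-net of $[-2,2]^{M-1}\times\{0\}$ in the maximum norm, with $|\mathcal R|\le(17/\epsilon)^{M-1}$. Put
$$
H=\lceil\log_2|\mathcal R|\rceil,\qquad R=\lceil\log_2(16/\epsilon)\rceil,\qquad \xi=\frac{\epsilon}{16(H+1)}.
$$
Let $J$ be the smallest positive integer with $(3J+6)2^{-J}\le\xi$, and put $\eta=2^{-J}$.

### 3.1 Probes

For $P\in\mathbb R^\Omega$ with $\|P\|_1\le1$, define $\phi(x,P)=\sum_wP(w)k((x,w),\cdot)$. We write $\phi(x,w)$ when $P$ is the point mass at $w$. All these vectors have norm at most one. For a family $\Phi$ of them, let $\dim_j(\Phi)$ be the smallest dimension of a linear subspace of $\mathcal H$ that lies within distance $2^{-j}$ of every member.

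One evaluation gives an unbiased observation of $\langle f^{(m)},\phi(x,P)\rangle$. If $P\ne0$, draw $w$ with probability $|P(w)|/\|P\|_1$ and multiply the response by $\|P\|_1\operatorname{sgn}P(w)$. The error is sub-Gaussian with variance proxy $1+\varsigma^2$.

A *probe* of $\Phi$ for objective $m$ at level $j\ge0$ works as follows. If it is the $t$-th probe of the run, put
$$
\tau^2=\frac{\eta^2}{8(1+\varsigma^2)\log(4t^2|\mathcal X||\Omega|/\delta)},\qquad \lambda=\frac{4^{-j}}{\tau^2},\qquad S_n=\lambda\,\mathrm{Id}+\sum_{i\le n}\phi_i\otimes\phi_i .
$$
Start from $n=0$. While $\max_{\phi\in\Phi}\langle\phi,S_n^{-1}\phi\rangle>4\tau^2$, append a maximizer as $\phi_{n+1}$. Then take one fresh observation $y_i$ of each $\langle f^{(m)},\phi_i\rangle$. For every $\phi\in\Phi$, return
$$
\psi_j(\phi)=\sum_i\pi_i\phi_i,\qquad \hat y_j(\phi)=\sum_i\pi_iy_i,\qquad\text{where }\pi_i=\langle\phi_i,S_n^{-1}\phi\rangle .
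$$
Thus a probe is uncertainty sampling for a Gaussian process with noise parameter $\lambda$. With each returned pair, we associate the following constraint on $g\in\mathcal H$:
$$
|\hat y_j(\phi)-\langle g,\psi_j(\phi)\rangle|\le\eta.\tag{3.1}
$$

### 3.2 Model and Checks

Fix an initial level $j_0\in\{0,\dots,J\}$. For each $m$, probe the family of all $\phi(x,w)$ at level $j_0$. Define $\psi_{j_0}$ and $\hat y_{j_0}$ for $\phi(x,P)$ by summing these outputs against $P$. Let $\mathcal C^{(m)}$ be the set of $g$ in the unit ball that satisfy all resulting constraints (3.1).

The *model* $g^{(m)}$ is always the minimum-norm element of $\mathcal C^{(m)}$, and we write $G^{(m)}(x)=\rho^{(m)}(g^{(m)}(x,\cdot))$. If some $\mathcal C^{(m)}$ becomes empty, the method stops with an arbitrary output.

A *check* of families $(\Phi_1,\dots,\Phi_M)$ runs through the levels $j=j_0+1,\dots,J$. At each level, it probes $\Phi_m$ for objective $m$, for every $m$. The check *fails at level $j$* if some $m$ and $\phi\in\Phi_m$ satisfy
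$$
|\hat y_j(\phi)-\langle g^{(m)},\psi_j(\phi)\rangle|>\{3(j-j_0)+1\}\eta.\tag{3.2}
$$
In that case, we add the constraints (3.1) for this $\phi$ at levels $j-1$ and $j$ to $\mathcal C^{(m)}$, update the model, and end the check. A check that never fails *passes* and leaves the model unchanged.

### 3.3 Tangent Covers

A *tangent* of $\rho$ is a pair $(P,\beta)$ with $\|P\|_1\le1$ and $\rho(u)\le\sum_wP(w)u(w)+\beta$ for all $u$. If $\rho$ is risk-averse, a supergradient gives a tangent with equality at any prescribed $u$.

**Definition 3.1.** A *$(W,b)$-cover* of a model is a cover of $\mathcal X$ by at most $W$ subsets $V$. Each $V$ carries a tangent $(P_V^{(m)},\beta_V^{(m)})$ of every $\rho^{(m)}$, such that
$$
\langle g^{(m)},\phi(x,P_V^{(m)})\rangle+\beta_V^{(m)}\le G^{(m)}(x)+\xi\quad(x\in V),\qquad
\dim_J\{\phi(x,P_V^{(m)}):x\in V\}\le b .
$$

We fix $W$ and $b$ such that all models in the unit ball have a $(W,b)$-cover. Singletons show that $(W,b)=(|\mathcal X|,1)$ is always possible.

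### 3.4 Pareto Front Estimation

The method bisects for all values $v(r)$, $r\in\mathcal R$, in parallel. In each round, $t_r$ is the threshold being tested and $A$ is the set of undecided references. Using the current $A$ and the current model, put
$$
A_i(x)=\{r\in A: s_r(G(x))\ge t_r+4i\xi\}.
$$

**Algorithm 1.**

1. Build the initial model. Fix any design $x_0$, and set $x_r=x_0$, $l_r=-3$ and $u_r=1$ for all $r\in\mathcal R$.
2. Repeat the following round $R$ times.
   - Set $A=\mathcal R$ and $t_r=(l_r+u_r)/2$.
   - For stages $i=0,\dots,H$, set $U=\mathcal X$ and repeat the following while $U\neq\emptyset$.
     - *Verification.* If some $x\in\mathcal X$ has $|A_i(x)|\ge2^{H-i}$, check the families $\Phi_m=\{\phi(x,w):w\in\Omega\}$. If the check passes, set $x_r=x$ and $l_r=t_r$ for all $r\in A_i(x)$, and delete these $r$ from $A$.
     - *Refutation.* If there is no such $x$, take a $(W,b)$-cover of the current model and a set $V$ in it that maximizes $|V\cap U|$. Check the families $\Phi_m=\{\phi(x,P_V^{(m)}):x\in V\}$. If the check passes, delete $V$ from $U$.
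   - Set $u_r=t_r$ for all $r$ that remain in $A$.
3. Return $\hat\Pi=\{x_r:r\in\mathcal R\}$.

The algorithm does not need to know $K_\xi$.

## 4. Theoretical Analysis

In this section, we state the guarantees for general kernels and then the minimax rates. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Lemma 4.1.** A probe at level $j$ uses at most $3j\tau^{-2}\dim_j(\Phi)$ evaluations and satisfies $\|\phi-\psi_j(\phi)\|\le2^{1-j}$. Let $\mathcal E$ be the event that, for every $m$, the function $f^{(m)}$ satisfies (3.1) for all outputs of all its probes. Then $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma 4.2.** On $\mathcal E$, the following hold.

(a) If a check passes, then $|\langle f^{(m)}-g^{(m)},\phi\rangle|\le\xi$ for all $m$ and $\phi\in\Phi_m$.

(b) The levels $j_1,j_2,\dots$ of all failed checks satisfy $\sum_i4^{j_i}\le36M4^J$.

Part (b) says that expensive failures are rare. Define
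$$
\Gamma_j=\dim_j\{\phi(x,w):x\in\mathcal X,w\in\Omega\},\qquad
\gamma_j=\max\Big\{b,\ \max_{x}\dim_j\{\phi(x,w):w\in\Omega\}\Big\}.
$$

**Theorem 4.1.** For any kernel and any risk-averse measures, the following holds with probability at least $1-\delta$. Algorithm 1 returns a set with $I\le3\epsilon/4$ and $|\hat\Pi|\le2K_\xi R(H+1)+1$, and its number of evaluations is
$$
\tilde O\Big(\epsilon^{-2}\Big[\Gamma_{j_0}+\max_{j_0<j\le J}4^{J-j}\gamma_j+bW+K_\xi\gamma_J\Big]\Big).\tag{4.1}
$$
If $j_0=J$, only the first term is needed. Here $\tilde O$ hides a polynomial in $M$, $1+\varsigma^2$ and $\log(|\mathcal X||\Omega|/(\epsilon\delta))$.

The joint dimension $\Gamma$ appears only at the coarse level $j_0$. For example, $j_0=0$ gives $\tilde O(\epsilon^{-2}[|\mathcal X|+(K_\xi+\epsilon^{-2})|\Omega|])$ for every kernel.

### 4.1 Minimax Rates

Fix a Matérn-$\nu$ kernel with $\nu>0$, integers $d,d_w,M\ge1$, and $\Omega=[0,1]^{d_w}$. Let $N(\epsilon)$ be the smallest $T$ with the following property. For every compact $\mathcal X\subset[0,1]^d$ and all risk-averse measures, some randomized algorithm uses at most $T$ evaluations and achieves $\mathbb P(I\le\epsilon)\ge3/4$ for all $f^{(1)},\dots,f^{(M)}$ in the unit ball. Define $N(\epsilon,K)$ in the same way, but require success only when $K_0\le K$.

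From here on, constants may depend on the kernel, $d,d_w,M$ and $\varsigma$. Tildes hide powers of $\log(1/\epsilon)$ as $\epsilon\to0$.

**Theorem 4.2.** Uniformly over $1\le K\le\epsilon^{-\min\{M-1,d\}}$,
$$
N(\epsilon,K)=\tilde\Theta\Big(\epsilon^{-2}\min\Big\{\epsilon^{-D/\nu},\ \epsilon^{-d/\min\{\nu,2\}}+\epsilon^{-2D/(2\nu+d)}+K\epsilon^{-d_w/\nu}\Big\}\Big).
$$

The three summands are the costs of refuting bad designs, of learning where their bad environments lie, and of verifying the reported designs.

**Theorem 4.3.** Suppose that $\nu\ge1$ or $M\le d+1$. Then $N(\epsilon)=\tilde\Theta(\epsilon^{-2-\alpha})$, where
$$
\alpha=\min\left\{\frac D\nu,\ \max\left\{\frac d{\min\{\nu,2\}},\ \frac{2D}{2\nu+d},\ \frac{d_w}\nu+M-1\right\}\right\}.
$$

In this range, uniform estimation is therefore polynomially suboptimal exactly when $\nu<2D/d$ and $M-1<d/\nu$. The last theorem shows that the lower bounds persist in standard special cases, and that concavity cannot be dropped.

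**Theorem 4.4.**

(i) If $1\le\nu\le2$, Theorems 4.2 and 4.3 remain true when every $\rho^{(m)}$ is the worst-case risk.

(ii) If $\nu\ge2$, Theorem 4.3 remains true when $\mathcal X=[0,1]^d$ and the $\rho^{(m)}$ range over distributionally robust Bayes risks.

(iii) If $\nu\ge1$ and $M\ge2$, the worst-case risk on $\mathcal X=[0,1]^d$ requires at least $c\,\epsilon^{-2-(d_w+\min\{M-1,d\})/\nu}$ evaluations, for some $c>0$.

(iv) The non-concave best-case risk $\max_wu(w)$ on $\mathcal X=[0,1]^d$ requires at least $c\,\epsilon^{-2-D/\nu}$ evaluations, even for $M=1$.

## 5. Conclusion

In this study, we obtained the minimax cost of risk-averse PF identification with Matérn kernels, up to logarithmic factors. This cost can be polynomially smaller than that of learning the black-box functions, and its exponent depends on the number of objectives. The method that attains it applies to every kernel and adapts to the size of the PF.

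Three limitations remain. First, the rates are minimax over design sets and risk measures, and some hard choices depend on $\epsilon$. We have not determined the exact exponent for every fixed choice, such as the worst-case risk on the cube for all $M$ and $\nu$. Second, Theorem 4.3 omits the case in which both $\nu<1$ and $M>d+1$. Third, we count only evaluations. The method enumerates grids and has not been tested numerically.

# Appendix

## A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 2.1

Put $v_E(y)=\max_{x\in E}s_y(F(x))$. This function is nonincreasing and $1$-Lipschitz in the maximum norm, and $v_E(y+t\mathbf1)=v_E(y)-t$. The region dominated by $F(E)$ is $\{v_E\ge0\}$. Hence $Z(E)=\{v_E=0\}$ and $\operatorname{dist}_\infty(y,Z(E))=|v_E(y)|$. Since $v(F(\hat x))\ge0$, the second formula follows.

The right side of the first formula equals $\max_x\{-v_{\hat\Pi}(F(x))\}$, whereas $I^{(i)}=\sup_{y\in Z(\mathcal X)}\{-v_{\hat\Pi}(y)\}$. Every $y\in Z(\mathcal X)$ lies below some $F(x)$. Every $F(x)$ lies below $F(x)+v(F(x))\mathbf 1\in Z(\mathcal X)$. Monotonicity gives equality. ∎

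### A.2 Proof of Lemma 4.1

Put $\theta=2^{-j}$. We have $\phi-\psi_j(\phi)=\lambda S_n^{-1}\phi$. Therefore, at termination,
$$
\|\phi-\psi_j(\phi)\|^2+\lambda\sum_i\pi_i^2=\lambda\langle\phi,S_n^{-1}\phi\rangle\le4\lambda\tau^2=4\theta^2 .
$$
This proves the norm bound and gives $\sum_i\pi_i^2\le4\tau^2$. The weights are fixed before the observations of the probe are taken. Conditionally on the past, $f^{(m)}$ thus violates a given constraint with probability at most
$$
2\exp\Big(-\frac{\eta^2}{8\tau^2(1+\varsigma^2)}\Big)=\frac{\delta}{2t^2|\mathcal X||\Omega|}.
$$
Every probed family has at most $|\mathcal X||\Omega|$ members, so a union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

Suppose that $n$ vectors have been selected, and put $q=\dim_j(\Phi)$. Since $4\tau^2\le1$, the rank-one determinant formula gives
$$
\log\det(S_n/\lambda)\ge n\log(1+4\tau^2)\ge\tfrac52n\tau^2 .
$$
Apply Hadamard's inequality in an orthonormal basis adapted to the approximating subspace. Jensen's inequality on its $q$ coordinates, and $\log(1+a)\le a$ on the others, give
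$$
\log\det(S_n/\lambda)\le q\log\Big(1+\frac n{q\lambda}\Big)+\frac{n\theta^2}\lambda .
$$
The last term is $n\tau^2$. If $q=0$, the first term is absent and $n=0$. Otherwise, $a=n\tau^2/q$ satisfies $\frac32a\le\log(1+a/\theta^2)\le a+2\log(1/\theta)$. Hence $a\le4j\log2\le3j$. ∎

### A.3 Proof of Lemma 4.2

Because $\|P\|_1\le1$, the norm bound of Lemma 4.1 and the validity of (3.1) extend from $\phi(x,w)$ to $\phi(x,P)$ at level $j_0$. On $\mathcal E$, we therefore always have $f^{(m)}\in\mathcal C^{(m)}$. Moreover, (3.2) is false at level $j_0$, since $g^{(m)}\in\mathcal C^{(m)}$. We omit the index $m$.

(a) If the check passes, then $|\langle f-g,\psi_J(\phi)\rangle|\le(3J+2)\eta$. Also $|\langle f-g,\phi-\psi_J(\phi)\rangle|\le2\cdot2\eta$. The sum is at most $\xi$.

(b) Suppose that the check fails at level $j$ on $\phi$, and let $g'$ be the new model. Inequality (3.2) holds for $g$ at level $j$ but not at level $j-1$, while $g'$ satisfies (3.1) at both levels. Thus
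$$
|\langle g'-g,\psi_j(\phi)\rangle|>3(j-j_0)\eta,\qquad |\langle g'-g,\psi_{j-1}(\phi)\rangle|\le\{3(j-j_0)-1\}\eta .
$$
Both vectors approximate $\phi$, so $\|\psi_j(\phi)-\psi_{j-1}(\phi)\|\le6\cdot2^{-j}$. It follows that $\|g'-g\|\ge2^{j-J}/6$.

Since $g$ is the minimum-norm element of a convex set containing $g'$, we have $\|g'\|^2\ge\|g\|^2+\|g'-g\|^2$. Each of the $M$ models stays in the unit ball. Summing over failures proves (b). ∎

### A.4 Proof of Theorem 4.1

We work on $\mathcal E$. A passed verification of $x$ gives $\|F(x)-G(x)\|_\infty\le\xi$, by Lemma 4.2(a) and the Lipschitz property. A passed refutation gives, for $x\in V$,
$$
F^{(m)}(x)\le\langle f^{(m)},\phi(x,P_V^{(m)})\rangle+\beta_V^{(m)}\le G^{(m)}(x)+2\xi .
$$
Every passed check shrinks $A$ or $U$, and only finitely many checks fail. Hence the algorithm terminates.

When $x$ leaves $U$ in stage $i$, we have $|A_i(x)|<2^{H-i}$. The set $A$ only shrinks during the round. At the end of stage $i$, therefore,
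$$
|\{r\in A:s_r(F(x))\ge t_r+(4i+2)\xi\}|<2^{H-i}\qquad\text{for all }x\in\mathcal X.\tag{A.1}
$$

**Accuracy.** We claim that the algorithm maintains
$$
s_r(F(x_r))\ge l_r-\xi,\qquad v(r)\le u_r+(4H+2)\xi .
$$
Both inequalities hold initially. Passed verifications preserve the first, and (A.1) with $i=H$ preserves the second. Each round halves $u_r-l_r$, so finally $u_r-l_r\le\epsilon/4$. As $(4H+3)\xi\le\epsilon/4$, we obtain
$$
F(x_r)\ge r+\{v(r)-\epsilon/2\}\mathbf1 .
$$
Applying $v$ gives $v(F(x_r))\le\epsilon/2$. Next, for $x\in\mathcal X$, choose $r\in\mathcal R$ within $\epsilon/8$ of $F(x)-F^{(M)}(x)\mathbf1$. Then $v(r)\ge F^{(M)}(x)-\epsilon/8$, and so $F(x_r)\ge F(x)-(3\epsilon/4)\mathbf1$. Lemma 2.1 gives $I\le3\epsilon/4$.

**Passed verifications.** Stage $0$ has at most one. Let $i\ge1$, and let $S$ attain $K_\xi$. If a verification of $x$ deletes $r$ in stage $i$, then $s_r(F(x))\ge t_r+(4i-1)\xi$. Hence some $x'\in S$ has $s_r(F(x'))\ge t_r+(4i-2)\xi$.

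By (A.1) for stage $i-1$, fewer than $K_\xi2^{H-i+1}$ undecided references have this property. Each passed verification deletes at least $2^{H-i}$ of them. Thus every stage has at most $2K_\xi$ passed verifications. This also proves the bound on $|\hat\Pi|$.

**Passed refutations.** Each one deletes at least a fraction $1/W$ of $U$, whatever the current model is. A stage therefore has at most $\min\{|\mathcal X|,W\log|\mathcal X|+1\}$ of them.

**Total cost.** By these counts and Lemma 4.2(b), there are at most $9M4^J+3R(H+1)|\mathcal X|$ checks. Each makes at most $MJ$ probes. Since $2^J=\tilde O(1/\epsilon)$, every probe has $\tau^{-2}=\tilde O(\epsilon^{-2})$.

We now apply Lemma 4.1 and count in units of $\tilde O(\epsilon^{-2})$. The initial model costs $\Gamma_{j_0}$, a passed verification costs $\gamma_J$, and a passed refutation costs $b$. A check that fails at level $j$ costs at most $\gamma_j$, because $\gamma_j$ is nondecreasing. Lemma 4.2(b) gives
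$$
\sum_i\gamma_{j_i}\le36M\max_{j_0<j\le J}4^{J-j}\gamma_j .
$$
Adding these costs proves (4.1). If $j_0=J$, checks make no probes. ∎

### A.5 Proof of the Upper Bounds in Theorems 4.2 and 4.3

Below, $c$ and $C$ denote positive constants that may change between occurrences.

**Discretization.** The Matérn unit ball is uniformly Hölder continuous. Take a finite net $\bar{\mathcal X}\subset\mathcal X$ and a regular grid $\bar\Omega\subset\Omega$. Define $\bar\rho^{(m)}$ by applying $\rho^{(m)}$ to the multilinear interpolant on $\bar\Omega$. Interpolation is linear and does not increase the maximum norm, so $\bar\rho^{(m)}$ is risk-averse.

Let $\bar x$ be a nearest net point to $x$. With sizes polynomial in $1/\xi$, we can ensure $\|F(x)-\bar F(\bar x)\|_\infty\le\xi/4$ for all $x$. The finite problem then has $\bar K_\xi\le K_{\xi/2}$, and Lemma 2.1 gives $I\le\bar I+\xi/2$. It suffices to bound (4.1) for the finite problem, and we drop the bars.

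**Smoothing.** Extend $g$ in the unit ball to $\mathbb R^D$ with minimum norm. For $h\le1/2$, let $g_h$ be obtained by deleting all frequencies of length greater than $1/h$. The map $g\mapsto g_h$ is linear. Cauchy–Schwarz with the weight $(1+\|\omega\|^2)^{\nu+D/2}$ gives $\|g-g_h\|_\infty\le Ch^\nu$. It also bounds each derivative of $g_h$ of order $q$ by
$$
C\Big(\int_{\|\omega\|\le1/h}\frac{\|\omega\|^{2q}\,d\omega}{(1+\|\omega\|^2)^{\nu+D/2}}\Big)^{1/2}\le
\begin{cases}C,&q<\nu,\\ C\sqrt{\log(1/h)},&q=\nu,\\ Ch^{\nu-q},&q>\nu.\end{cases}\tag{A.2}
$$

**Dimensions.** Take $h=c2^{-j/\nu}$ with $c$ small. On a set of diameter at most $h$, the function $g$ is within $2^{-j}$ of a Taylor polynomial of $g_h$ of degree $\lfloor\nu\rfloor$. The coefficients are bounded linear functionals of $g$. Taking the supremum over the unit ball shows that the vectors $\phi(x,w)$ on this set lie within $2^{-j}$ of the span of the representers of these functionals.

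Expanding only in $x$ and summing against $P$ gives, in the same way,
$$
\dim_j\{\phi(x,P):x\in V\}\le b:=\binom{d+\lfloor\nu\rfloor}{d}\qquad\text{if }\operatorname{diam}V\le h.\tag{A.3}
$$
Covering the joint domain and each set $\{x\}\times\Omega$ by sets of diameter $h$ yields
$$
\Gamma_j\le C2^{jD/\nu},\qquad\gamma_j\le C2^{jd_w/\nu}.
$$

**Tangent covers.** Take $h=c\eta^{1/\nu}$, so that (A.3) holds for $j=J$ and $\|g^{(m)}-g_h^{(m)}\|_\infty\le\eta$. For each $x\in\mathcal X$, choose tangents $(P_x^{(m)},\beta_x^{(m)})$ with equality at $g_h^{(m)}(x,\cdot)$. Put
$$
\ell_x(z)=\sum_m\Big\{\sum_wP_x^{(m)}(w)g_h^{(m)}(z,w)+\beta_x^{(m)}\Big\},\qquad p_x=\nabla\ell_x(x).
$$
By (A.2), the gradient and Hessian of $\ell_x$ have norm at most $\Lambda=Ch^{-\max\{2-\nu,0\}}\sqrt{\log(1/h)}$.

Let $e(x,x')=\ell_x(x')-\ell_{x'}(x')$. This is the sum of the $M$ nonnegative errors made by using the tangents of $x$ at $x'$. Adding the Taylor bounds for $\ell_x$ and $\ell_{x'}$ gives
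$$
e(x,x')+e(x',x)\le-\langle p_x-p_{x'},x-x'\rangle+\Lambda\|x-x'\|^2 .
$$
Hence $Y(x)=2x-p_x/\Lambda\in[-1,3]^d$ satisfies
$$
\|x-x'\|^2+e(x,x')/\Lambda\le\langle Y(x)-Y(x'),x-x'\rangle .
$$
By Cauchy–Schwarz, $\|x-x'\|\le\|Y(x)-Y(x')\|$ and $e(x,x')\le\Lambda\|Y(x)-Y(x')\|^2$.

Divide $[-1,3]^d$ into cubes of diameter at most $\min\{h,\sqrt{\eta/\Lambda}\}$. Let the sets $V$ be their nonempty preimages under $Y$, and give each $V$ the tangents of one of its members. Each $V$ has diameter at most $h$, so (A.3) applies. On $V$, the tangent error is at most $\eta$ for $g_h^{(m)}$, and hence at most $3\eta\le\xi$ for $g^{(m)}$. This is a $(W,b)$-cover with
$$
W\le C\{h^{-d}+(\Lambda/\eta)^{d/2}\}=\tilde O(\epsilon^{-d/\min\{\nu,2\}}).
$$

**Choice of the initial level.** Put $j_*=2\nu J/(2\nu+d)$ and $j_0=\lceil j_*\rceil$. Then $\Gamma_{j_0}\le C2^{2JD/(2\nu+d)}$. The expression $4^{J-j}2^{jd_w/\nu}$ is monotone in $j$. It equals $2^{2JD/(2\nu+d)}$ at $j_*$ and $2^{Jd_w/\nu}$ at $J$. Thus (4.1) is
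$$
\tilde O\big(\epsilon^{-2}\big[\epsilon^{-d/\min\{\nu,2\}}+\epsilon^{-2D/(2\nu+d)}+K_{\xi/2}\,\epsilon^{-d_w/\nu}\big]\big),
$$
where $K_{\xi/2}$ refers to the original problem. The choice $j_0=J$ gives $\tilde O(\epsilon^{-2-D/\nu})$ instead.

Use $K_{\xi/2}\le K_0\le K$ for Theorem 4.2 and (2.1) for Theorem 4.3. Take the better choice of $j_0$, set $\delta=1/4$, and stop the algorithm if it would exceed the resulting budget. ∎

## B. Proofs of the Lower Bounds

### B.1 Tools

Consider an algorithm with budget $T$ and success probability at least $3/4$. We call an output *accurate* if $I\le\epsilon$. By Lemma 2.1, an accurate output has two properties:

- For every $x$, it contains some $\hat x$ with $F(\hat x)\ge F(x)-\epsilon\mathbf1$.
- It contains no design that another design exceeds by at least $2\epsilon$ in all objectives.

**Bumps.** In any dimension, let $\chi$ be the product of copies of a fixed smooth function $\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and has support in $(-1,1)$. Put $\chi_{z,a}=\chi((\cdot-z)/a)$. Points are *$a$-separated* if their distances in the maximum norm are at least $a$.

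For $a$-separated centers in $\mathbb R^D$, at most $2^D$ bumps of width $a$ overlap at any point. If $a\le1$, a sum of $n$ such bumps therefore has $H^q$-norm at most $C\sqrt n\,a^{D/2-q}$ for each fixed integer $q\ge0$. Hölder's inequality in the Fourier domain gives
$$
\Big\|\sum_{i=1}^n\chi_{z_i,a}\Big\|_{\mathcal H}\le C\sqrt n\,a^{-\nu}.\tag{B.1}
$$
In this appendix, $h=C_0\epsilon^{1/\nu}$, where $C_0$ is a sufficiently large constant and $\epsilon$ is sufficiently small. By (B.1), each single bump of width $h$ and height $O(\epsilon)$ used below has norm at most $1/2$. Every fixed smooth function on $\mathbb R^D$ has finite norm after restriction to the cube.

**Lemma B.1.** Let $\mathbb P_0$ be the law of the run under some instance. For $a\in[n]$, let $\mathbb P_a$ be the law after adding $u_a$ to all $M$ functions. Suppose that $\sum_au_a^2\le C\epsilon^2$ everywhere, and that the total variation distance satisfies $\operatorname{TV}(\mathbb P_0,\mathbb P_a)\ge1/4$ for at least half of the indices. Then $T\ge cn\epsilon^{-2}$.

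*Proof.* The chain rule gives
$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_a)=\frac M{2\varsigma^2}\,\mathbb E_0\sum_tu_a(x_t,w_t)^2.\tag{B.2}
$$
Sum over $a$ and apply Pinsker's inequality. ∎

**Lemma B.2.** Let $1\le p\le q$, $0<a\le1$ and $n^p\le(2a)^{-q}$. Divide $[0,1]^p$ into $n^p$ equal cubes. Their centers can be extended by $q-p$ coordinates to an $a$-separated subset of $[0,1]^q$.

*Proof.* If $na\le1$, append zeros. Otherwise, color the centers by their integer indices modulo $\lceil na\rceil$. Centers of the same color are $a$-separated. There are at most $(2na)^p\le a^{-(q-p)}$ colors. Append a different point of $a\mathbb Z^{q-p}\cap[0,1]^{q-p}$ for each color. ∎

**Lemma B.3.** Put $\Omega'=[0,1/4]^{d_w}$. There are a constant $\kappa>0$ and a function $f_*$ of norm at most $1/2$ with the following property. Let $\varphi$ be a $C^2$ function on $[0,1]^d$ whose value, gradient and Hessian have norm at most $\kappa$. Let $\mathcal S\subset[0,1]^d\times\Omega'$ be nonempty. Then some distributionally robust Bayes risk $\rho$ satisfies
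$$
\rho((f_*+u)(x,\cdot))=\inf_{(z,w)\in\mathcal S}\Big\{\varphi(z)+\langle\nabla\varphi(z),x-z\rangle+\kappa\|x-z\|^2+\tfrac12u(x,w)\Big\}
$$
for every continuous $u$ that vanishes when $w\in\Omega\setminus[0,1/2]^{d_w}$.

*Proof.* Choose distinct points $w_\sigma\in(3/4,1)^{d_w}$, indexed by $\sigma\in\{\pm1\}^{d+1}$. Using fixed smooth cutoffs in $w$, define $f_*$ so that it vanishes for $w\in\Omega'$ and
$$
f_*(x,w_\sigma)=2\kappa\Big\{\|x\|^2+(2d+1)\Big(\sigma_0+\sum_{l=1}^d\sigma_lx_l\Big)\Big\}.
$$
Its norm is at most $1/2$ if $\kappa$ is small.

For each $z$, the first three terms in the infimum sum to $\kappa(\|x\|^2+\ell(x))$, where $\ell$ is affine with all coefficients in $[-(2d+1),2d+1]$. This sum therefore equals $\frac12\sum_\sigma\pi_\sigma(z)f_*(x,w_\sigma)$ for some probability vector $\pi(z)$. Let $\mathcal A$ consist of the distributions $\frac12\sum_\sigma\pi_\sigma(z)\delta_{w_\sigma}+\frac12\delta_w$ with $(z,w)\in\mathcal S$. ∎

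### B.2 The Cost of Verification

Using the worst-case risk, we show that
$$
N(\epsilon,K)\ge c\epsilon^{-2}\min\{K,h^{-d}\}\,h^{-d_w}.\tag{B.3}
$$
Let $\mathcal W=h\mathbb Z^{d_w}\cap\Omega$, and let $e_1$ be the first coordinate vector.

First take $\mathcal X=\{0,e_1\}$, and let all functions equal $2\epsilon x_1$. An accurate output contains $e_1$. After subtracting $4\epsilon\chi_{(e_1,w),h}$ for any $w\in\mathcal W$, an accurate output omits $e_1$. All these instances have $K_0=1$. Lemma B.1 gives $T\ge c\epsilon^{-2}h^{-d_w}$. This proves (B.3) for $K$ below any fixed constant, and in particular for $M=1$.

For larger $K$, put $p=\min\{M-1,d\}$ and $n=\lfloor c\min\{K,h^{-d}\}^{1/p}\rfloor\ge2$, with $c$ small. Let $\mathcal X\subset[0,1]^d$ be the $h$-separated set of $n^p\le K$ points from Lemma B.2. Define
$$
f^{(m)}=2\epsilon nx_m\quad(m\le p),\qquad f^{(m)}=-2\epsilon n\sum_{l\le p}x_l\quad(m>p).
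$$
Since $K\le\epsilon^{-p}$, we have $\epsilon n\le c$, so the norms are at most $1/2$. Every design exceeds every other design by at least $2\epsilon$ in some objective. Hence the only accurate output is $\mathcal X$.

Now subtract $4\epsilon\chi_{(x,w),h}$ from all functions, where $(x,w)\in\mathcal X\times\mathcal W$. This lowers every objective at $x$ by $4\epsilon$ and changes no other design. A neighbor of $x$ in the $p$-dimensional lattice then exceeds $x$ by at least $2\epsilon$ in all objectives. An accurate output must omit $x$, so the total variation distance is at least $1/2$. Lemma B.1, with $n^p|\mathcal W|$ alternatives, proves (B.3).

### B.3 The Cost of Locating Bad Environments

Using the worst-case risk, $\mathcal X=[0,1]^d$ and identical objectives, we show that
$$
N(\epsilon,1)\ge c\epsilon^{-2-2D/(2\nu+d)}.\tag{B.4}
$$
Put $n=\lfloor c\epsilon^{-2/(2\nu+d)}\rfloor$. Divide $\mathcal X$ into $n^d$ equal closed cubes $B_i$ with centers $z_i$. Let $\mathcal W$ be the set of $n^{d_w}$ centers of the corresponding division of $\Omega$. For $\sigma\in\mathcal W^{n^d}$, put
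$$
f_\sigma=-2\epsilon\sum_i\chi_{(z_i,\sigma_i),1/n},
$$
and let $f_{\sigma,i}$ be the same sum without its $i$-th term. By (B.1), all norms are at most one if $c$ is small. Write $\mathbb P_\sigma$ and $\mathbb P_{\sigma,i}$ for the corresponding laws.

Under $f_{\sigma,i}$, the risk is zero at $z_i$ and at most $-2\epsilon$ on all other cubes. An accurate output therefore lies in $B_i^\circ=B_i\setminus\bigcup_{i'\ne i}B_{i'}$. These sets are disjoint.

Let $T_i$ count the evaluations with $\|x_t-z_i\|_\infty<1/n$, so that $\sum_iT_i\le2^dT$. Put $t_0=2^{d+2}T/n^d$ and
$$
E_i=\{T_i\le t_0\text{ and }\hat\Pi\not\subset B_i^\circ\}.
$$
In every run, $E_i$ occurs for at least $3n^d/4-1\ge n^d/2$ indices. Also $\mathbb P_{\sigma,i}(E_i)\le1/4$. Thus the average of $\mathbb P_\sigma(E_i)-\mathbb P_{\sigma,i}(E_i)$ over $\sigma$ and $i$ is at least $1/4$.

For a given $i$, abort the algorithm just before an evaluation that would make $T_i>t_0$. The event $E_i$ is determined by this truncated run. The law of that run under $f_{\sigma,i}$ does not depend on $\sigma_i$. Apply (B.2) with $f_{\sigma,i}$ as the base instance and $f_\sigma$ as the alternative, and average over $\sigma_i$. Bounded overlap shows that the average divergence is at most $C\epsilon^2t_0n^{-d_w}$.

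Pinsker's and Jensen's inequalities now give $1/16\le C\epsilon^2t_0n^{-d_w}$. Hence $T\ge c\epsilon^{-2}n^D$, which is (B.4).

### B.4 The Cost of Refutation

Again using $\mathcal X=[0,1]^d$ and identical objectives, we show that
$$
N(\epsilon,1)\ge c\epsilon^{-2}\min\{\epsilon^{-D/\nu},\epsilon^{-d/\min\{\nu,2\}}\}.\tag{B.5}
$$
We construct a base function and alternatives $u_a=4\epsilon\chi_{(z_a,w_a),h}$ with $2h$-separated centers. Their risks $F_a$ will satisfy $F_a(z_a)\ge2\epsilon$, and the sets $\{F_a>0\}$ will be disjoint.

Under alternative $a$, an accurate output then lies in $\{F_a>0\}$. Under the base function, this event has probability greater than $1/2$ for at most one $a$. Lemma B.1 applies, so it remains to construct enough alternatives.

**Case $\nu<1$.** Take $\rho(u)=u(0)$, base function zero, $w_a=0$, and a $2h$-grid of points $z_a$. This gives at least $ch^{-d}$ alternatives.

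**Case $1\le\nu\le2$.** Use the same centers, the worst-case risk, and the base function $c_1\sum_lw_l$, where the constant $c_1>0$ makes its norm at most $1/2$. Since $h\ge C_0\epsilon$, we have $F_a(z_a)\ge\min\{4\epsilon,c_1h/2\}\ge2\epsilon$. Disjointness follows from $F_a(x)\le u_a(x,0)$.

**Case $\nu>2$.** Put $n=\lfloor c\min\{\epsilon^{-1/2},h^{-D/d}\}\rfloor$, with $c$ small. Divide $\mathcal X$ into $n^d$ equal closed cubes $B_a$ with centers $z_a$. Apply Lemma B.2 with separation $8h$, and multiply the appended coordinates by $1/4$. This gives $2h$-separated points $(z_a,w_a)$ with $w_a\in\Omega'$.

Use Lemma B.3 with $\varphi=0$ and $\mathcal S=\bigcup_aB_a\times\{w_a\}$, and take $f_*$ as the base function. Then
$$
F_a(x)=\min_i\big\{\kappa\operatorname{dist}_2(x,B_i)^2+\tfrac12u_a(x,w_i)\big\}.
$$
We obtain $F_a(z_a)\ge\min\{2\epsilon,\kappa/(4n^2)\}=2\epsilon$. If $x\in B_i$, then $F_a(x)\le u_a(x,w_i)/2$, which is positive for at most one $a$. There are $n^d$ alternatives, and (B.5) follows.

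### B.5 Proof of the Lower Bounds in Theorems 4.2 and 4.3

Taking the largest of (B.3), (B.4) and (B.5) proves the lower bound in Theorem 4.2. For Theorem 4.3, take $K=\epsilon^{-\min\{M-1,d\}}$. If $M\le d+1$, this gives the exponent $\alpha$ directly. If $M>d+1$ and $\nu\ge1$, then $d+d_w/\nu\ge D/\nu$, so both exponents equal $D/\nu$. ∎

### B.6 Proof of Theorem 4.4

**(i)** For $1\le\nu\le2$, Sections B.2–B.4 use only the worst-case risk.

**(ii)** Sections B.3 and B.4 already use the cube and distributionally robust Bayes risks, of which the worst-case risk is one. It remains to replace Section B.2.

Put $p=M-1$. We construct a smooth map $y:[0,1]^d\to\mathbb R^M$ and points $z_1,\dots,z_n$ with the following properties:

1. We have $\sum_my_m=0$, and the $C^2$ norm of $y$ tends to zero as $\epsilon\to0$.
2. Each cube $\{\|x-z_i\|_\infty\le h\}$ lies in $[0,1]^d$, and $y$ is constant on it.
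3. For $i\ne i'$, we have $\|y(z_i)-y(z_{i'})\|_\infty\ge2M\epsilon$.
4. We have $n\ge\min\{\epsilon^{-p},h^{-d}\}/\log^C(1/\epsilon)$.

For $M=1$, take $y=0$ and the center of the cube. For $M\ge2$, let $L$ be the largest integer with
$$
2^L\le\min\{\epsilon^{-p/d},h^{-1}\}/\log^{4p}(1/\epsilon).
$$
Choose a smooth $\zeta:\mathbb R\to[0,1]$ with $|\zeta'|,|\zeta''|\le CL^2$ that equals $\lfloor t\rfloor\bmod2$ whenever $\operatorname{dist}(t,\mathbb Z)\ge1/(8L)$. Thus $\zeta(2^lt)$ is a smoothed $l$-th binary digit of $t$. For $(l,a)\in[L]\times[d]$, put $q(l,a)=d(L-l)+a-1$. Define
$$
y_m(x)=2M\epsilon\sum_{q(l,a)\equiv m\ (\mathrm{mod}\ p)}2^{\lfloor q(l,a)/p\rfloor}\zeta(2^lx_a)\quad(m\le p),\qquad y_M=-\sum_{m\le p}y_m .
$$
Since $h\ge C_0\sqrt\epsilon$, the $C^2$ norm of $y$ is at most
$$
CL^3\epsilon\max_{0\le l\le L}2^{d(L-l)/p}4^l=CL^3\epsilon\max\{2^{dL/p},4^L\}=O(1/\log(1/\epsilon)).
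$$
This proves property 1.

Call $t\in[0,1]$ *good* if $\operatorname{dist}(2^lt,\mathbb Z)\ge1/(4L)$ for all $l\in[L]$. The good points have measure at least $1/2$, so they meet at least $2^{L-1}$ dyadic intervals of length $2^{-L}$. Choose one good point in each such interval, and let the $z_i$ be all $d$-tuples of the chosen points. This gives property 4. Property 2 follows from $h\le2^{-L}/(8L)$. Distinct $z_i$ have distinct arrays of digits, and the digits assigned to each $y_m$ have distinct binary weights. This gives property 3. Properties 2 and 3 also show that the $z_i$ are $2h$-separated.

Put $\varphi_m=y_m+2\epsilon\sum_i\chi_{z_i,h/2}$. The second term has $C^2$ norm at most $C\epsilon h^{-2}\le C/C_0^2$. Lemma B.3 therefore applies to each $\varphi_m$, with $\mathcal S=[0,1]^d\times\Omega'$. By Taylor's theorem, the infimum over $z$ is attained at $z=x$. When all black-box functions equal $f_*+u$, we thus have
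$$
F^{(m)}(x)=\varphi_m(x)+\tfrac12\min_{w\in\Omega'}u(x,w).
$$

Let $Q_i=\{\|x-z_i\|_\infty\le h/2\}$. For $u=0$, an accurate output contains some $\hat x$ with $F(\hat x)\ge F(z_i)-\epsilon\mathbf1$. Summing the coordinates shows that $\hat x\in Q_{i'}$ for some $i'$. It follows that $y(z_{i'})\ge y(z_i)-\epsilon\mathbf1$. Both vectors have coordinate sum zero, so their distance is at most $M\epsilon$, and $i'=i$. Hence an accurate output meets every $Q_i$.

Now let $u=-8\epsilon\chi_{(z_i,w),h}$ with $w\in h\mathbb Z^{d_w}\cap\Omega'$. Then $F\le y(z_i)-2\epsilon\mathbf1$ on $Q_i$, whereas $F(z_i+he_1)\ge y(z_i)$. An accurate output must miss $Q_i$. Lemma B.1 gives $T\ge c\epsilon^{-2}nh^{-d_w}$, and property 4 completes the proof.

**(iii)** Put $p=\min\{M-1,d\}$, $\lambda=2p\epsilon/h\le2p/C_0$ and $y(x)=\lambda\sum_{l>p}x_l$. Take
$$
f^{(m)}=\lambda x_m-y(x)\quad(m\le p),\qquad f^{(m)}=-\lambda\sum_{l\le p}x_l-y(x)\quad(m>p).
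$$
These functions have norm at most $1/2$ for large $C_0$. Let $z\in(h\mathbb Z^p\cap[0,1/2]^p)\times\{0\}^{d-p}$, and suppose that $F(\hat x)\ge F(z)-\epsilon\mathbf1$. Summing the first $p+1$ coordinates gives $y(\hat x)\le\epsilon$. The individual coordinates give $\lambda(\hat x_m-z_m)\ge-\epsilon$ for $m\le p$, and $\lambda\sum_{l\le p}(\hat x_l-z_l)\le\epsilon$. Hence $\|\hat x-z\|_\infty\le p\epsilon/\lambda=h/2$. An accurate output must meet this neighborhood of every $z$.

On this neighborhood, each objective differs from its value at $z+he_1$ by at most $\lambda(d/2+1)h=p(d+2)\epsilon$. After subtracting $\{p(d+2)+2\}\epsilon\chi_{(z,w),h}$ with $w\in h\mathbb Z^{d_w}\cap\Omega$, an accurate output must therefore miss the neighborhood. Lemma B.1 gives $T\ge c\epsilon^{-2}h^{-p-d_w}$.

**(iv)** Take identical objectives, base function zero, and alternatives $4\epsilon\chi_{(z,w),h}$ on a $2h$-grid of $[0,1]^D$. The best-case risk of an alternative is $4\epsilon\chi_{z,h}$, and these functions have disjoint supports for distinct $z$. As in Section B.4, the total variation distance is at least $1/4$ for all alternatives except those with one value of $z$. Lemma B.1 gives $T\ge c\epsilon^{-2}h^{-D}$. ∎
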